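# The Cost of Stabilizing a Monotone Wiener System with an Unknown Sensor

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the size of the transient needed to stabilize a monotone Wiener system: a discrete-time, single-input single-output linear plant observed through an unknown increasing nonlinearity. Disturbances are bounded and controllers are deterministic. Let the plant have order $n$, condition number $\kappa$ and instability index $\tau$, which for unit delay is the product of the moduli of the unstable poles. If the sensor slope lies within $\delta$ of one, the logarithm of the optimal worst-case peak is $\delta\tau$, up to factors and additive terms polynomial in $n$ and $\log\kappa$. The lower bound holds for every plant, even a known one. The upper bound holds for an unknown plant with known order, delay and leading input coefficient, given bounds on $\kappa$ and $\tau$. Without slope information it holds with $\delta=1$ and uses only the ranks of the outputs. In particular, an arbitrarily small fixed slope uncertainty can raise the optimal peak from exponential to doubly exponential in $n$.**

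## I. Introduction

Consider a linear plant whose output $z_t$ can be observed only as $y_t=f(z_t)$, where $f$ is an unknown increasing function. Pelckmans and Dai [1] showed that such monotone Wiener systems admit worst-case learning guarantees, because $f$ preserves the ranking of samples. Their RANKTRON treats FIR dynamics with bounded inputs, and they ask about IIR and ARMAX models. In those models the plant may be unstable, so bounded signals cannot be assumed. The learner has to produce them by feedback, through the sensor that it is still learning. This paper determines what that costs.

Let $\Gamma$ be the smallest peak of input and output that a deterministic controller can guarantee against unit disturbances. For a known plant with an exact sensor, $\Gamma$ is at most the condition number $\kappa$. For a sensor whose slope is known within $\delta$, Theorem 1 gives

$$\frac{\delta\tau}{\mathrm{poly}(n)}-O(\log n\kappa)\ \le\ \log\Gamma\ \le\ (1+\delta\tau)\,\mathrm{poly}(n,\log\kappa).$$

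The upper bound covers unknown plants of known order, delay and leading input coefficient, including plants with unstable zeros. Theorem 2 shows that, for a Lipschitz sensor with locally Lipschitz inverse and under known bounds, the cost exponential in $\tau$ is only a transient. Theorem 3 gives the exact leading term $\log\Gamma\sim\lambda\log\lambda$ for a first-order plant with known pole $\lambda$ and no slope information.

The ranking viewpoint suggests why. A new reading has only $t+1$ possible ranks among $t$ earlier ones, while the plant expands volume at each step by the product $M$ of the moduli of its unstable poles. Ranks cannot keep up until about $M$ readings have been collected, and the state grows exponentially in the meantime. Our controller places these first readings deliberately, and afterwards uses them as the marks of a ruler.

Earlier adaptive controllers for Wiener systems typically parametrize the nonlinearity [2], [3] or assume a stable linear part [4]. Robust control treats it as a sector-bounded error, for which the quadratic stability margin under state feedback is $\delta M<1$ [5], [6]. Our result describes what happens beyond such a margin. Data-rate theorems [7] and recent work on limited sensing [8] assume a designed or known observation mechanism. Stabilization can be impossible when an unknown nonlinearity enters the dynamics [9], or when the sensor gain is redrawn at each step [10]. For an unknown linear plant with exact state measurements, the start-up cost is singly exponential in the system size [11], and its exact value is known in a scalar case [12]. We know of no earlier bounds of the above kind for a nonparametric sensor.

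Several tools are borrowed. The geometric spacing of the marks comes from logarithmic quantization [5], and periodic control is a classical way around unstable zeros [13]. Large probing inputs are used in [11]. The all-pass construction behind $\tau$ is familiar from signal-to-noise constrained control [14]. The lower bound uses the induction of the Lovász local lemma [15], and the final calibration uses a minimum-norm consistent model, in the spirit of [16].

Section II states and proves the general bounds. Section III applies them and treats first-order plants. Section IV lists the limitations and open questions.

## II. Stabilization from Rankings

### A. Monotone Wiener Systems in Closed Loop

We write $s$ for the backshift operator and $\|\cdot\|$ for the sum of the absolute coefficients of a power series. Signals vanish at negative times unless stated otherwise. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

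**Definition 1 (Plant)** *Let $1\le r\le n$ and $\kappa\ge2$. The class $\mathcal P(n,r,\kappa)$ consists of the real systems*

$$a(s)z_t=b(s)u_t+w_t,\tag{1}$$

*with $a=1+a_1s+\dots+a_ns^n$ and $b=s^r+b_{r+1}s^{r+1}+\dots+b_ns^n$, such that $\|a\|,\|b\|\le\kappa$ and*

$$\|p\|+\|q\|\le\kappa\|ap+bq\|\quad\text{whenever }\deg p,\deg q<n.\tag{2}$$

Condition (2) bounds the inverse of the Sylvester matrix. It holds for some $\kappa$ whenever $a,b$ are coprime and one of them has degree $n$. The normalization $b_r=1$ removes the gain ambiguity between the two blocks. The first $n$ values of $w$ can represent an initial state.

**Definition 2 (Sensor)** *For $0<\delta<1$, a $\delta$-sensor gives $y_t=f(z_t)$, where $f(0)=0$ and all difference quotients of $f$ lie in $[1-\delta,1+\delta]$. A $1$-sensor gives arbitrary real readings subject to*

$$z_t-z_j>1\ \Longrightarrow\ y_t>y_j\qquad\text{for all }t,j.\tag{3}$$

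Every $\delta$-sensor satisfies (3). So do all strictly increasing functions, and uniform quantizers with infinitely many levels and step at most one. Hard saturation is excluded.

A *controller* is a sequence of measurable maps $(y_0,\dots,y_t)\mapsto u_t$. The *peak* of a run is $\sup_t\max(|z_t|,|u_t|)$.

**Definition 3 (Instability Index)** *Write $a=\prod_i(1-\lambda_is)$. The index $\tau$ is the Euclidean norm of the first $r$ Taylor coefficients of*

$$\prod_{|\lambda_i|>1}\frac{\bar\lambda_i-s}{1-\lambda_is}.$$

Thus $\tau\ge M:=\prod_{|\lambda_i|>1}|\lambda_i|\ge1$, and $\tau=M$ when $r=1$.

**Theorem 1 (Cost of an Unknown Sensor)** *Let $0<\delta\le1$.*

*(a) Fix a plant in $\mathcal P(n,r,\kappa)$ with index $\tau$, and any controller. There are a strictly increasing, piecewise linear $\delta$-sensor and a disturbance with $|w_t|\le1$, vanishing for $t\ge n$, such that*

$$\sup_t|z_t|\ \ge\ \frac1{125\,nr^2\kappa}\exp\Big(\frac{\delta\tau}{384000\,n^3r^4}\Big).\tag{4}$$

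*(b) There is a controller, depending only on $(n,r,\kappa,\tau,\delta)$, whose peak is at most*

$$\exp\big(C(1+\delta\tau)\,n^6\log^3\kappa\big)\tag{5}$$

*for every plant in $\mathcal P(n,r,\kappa)$ with index at most $\tau$, every $\delta$-sensor and every disturbance with $|w_t|\le1$. For $\delta=1$ it uses only comparisons between readings.*

For comparison, (2) gives polynomials $p,q$ of degree below $n$ with

$$ap+bq=1,\qquad\|p\|+\|q\|\le\kappa.\tag{6}$$

With an exact sensor, the controller $pu=-qz$ yields $z=pw$ and $u=-qw$. Its peak is at most $\kappa$.

We will often use the following fact. If $c(0)=1$ and $\|c\|\le\kappa$, then

$$\text{the first }k\ge1\text{ coefficients of }1/c\text{ have absolute sum at most }\kappa^{k-1}.\tag{7}$$

Indeed, each new coefficient is at most $\kappa-1$ times the absolute sum of the earlier ones.

The series in Definition 3 is $1/a$ times a polynomial of norm at most $2^nM$, and $M\le\|a\|$ by Landau's inequality. Hence every index is at most $2^n\kappa^r\le\kappa^{2n}$. In part (b) we may therefore assume $\tau\le\kappa^{2n}$.

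### B. A Predictor and a Hidden Mode

Both bounds come from one construction. Put

$$\theta=\frac1{10nr},\qquad H=25n\tau,\qquad D=H\theta^{-n}.$$

**Lemma 1 (Predictor and Hidden Mode)**

*(i) If the index is at most $\tau$, there is a real series $T=\sum_{k\ge r}T_ks^k$ with*

$$\sum_k|T_k|e^{\theta k}\le H,\qquad\|(1-T)/a\|\le D.$$

*(ii) If the index equals $\tau\ge20$, there is a real two-sided sequence $\xi$ with $a(s)\xi=0$, $\xi_0=1$ and*

$$|\xi_{-k}|\le e^{-2\theta k}\quad(k\ge0),\qquad|\xi_{-k}|\le\frac{12}{\tau}e^{-2\theta k}\quad(k\ge r).$$

Part (i) predicts the free response $r$ steps ahead, amplifying errors by about $\tau$. Part (ii) gives a free response that is about $\tau$ times smaller at all times $r$ or more steps back.

*Proof:* Let $\tau$ be the exact index. For $\rho>0$ define

$$a^\rho=\prod_{|\lambda_i|>\rho}(1-\lambda_is),\qquad d^\rho=\prod_{|\lambda_i|>\rho}(\bar\lambda_i/\rho-\rho s),\qquad B_\rho=a^\rho/d^\rho.$$

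The function $B_\rho$ is analytic on $|s|\le1/\rho$ and has modulus one on the boundary. Let $P_\rho$ consist of the first $r$ terms of $1/B_\rho$, and put $T=1-P_\rho B_\rho$. Then $T_k=0$ for $k<r$. With $\|F\|_{2,\rho}^2=\sum_kF_k^2\rho^{-2k}$, Parseval's identity gives

$$\|T\|_{2,\rho}^2=\|P_\rho\|_{2,\rho}^2-1.$$

We first show that

$$\tau/10\le\|P_\rho\|_{2,\rho}\le10\tau\qquad\text{for }\rho=e^{\pm2\theta}.\tag{8}$$

Up to a constant of modulus one, $B_\rho$ is the product over all nonzero poles of $(1-\lambda s)/(\bar\lambda/m-ms)$, where $m=\min(\rho,|\lambda|)$. As $\rho$ moves from $1$ to $e^{\pm2\theta}$, $\log m$ moves by at most $2\theta$. On the disc $|s|\le e^{-1/r}$ we have $x:=m^2|s|/|\lambda|\le e^{-1/(2r)}$, so

$$\left|\frac{\partial\log|\bar\lambda/m-ms|}{\partial\log m}\right|\le\frac{1+x}{1-x}\le5r.$$

Thus $B_\rho/B_1$ is analytic on that disc, with modulus between $e^{-1}$ and $e$.

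Now $P_\rho$ is the truncation of $P_1B_1/B_\rho$, and symmetrically for $P_1$. Their norms $\|\cdot\|_{2,\rho_0}$, with $\rho_0=e^{1/r}$, therefore differ by a factor of at most $e$. For $\deg F<r$ and $|\log\rho|\le2\theta$,

$$\|F\|_{2,\rho_0}\le\|F\|_{2,\rho}\le e^{6/5}\|F\|_{2,\rho_0}.$$

Since $e^{11/5}<10$, this proves (8).

For (i), take $\rho=e^{-2\theta}$. Cauchy–Schwarz gives $\sum|T_k|e^{\theta k}\le10\tau/\sqrt{2\theta}\le H$. The series $(1-T)/a$ is $P_\rho$ times the reciprocals of at most $n$ linear factors. Each reciprocal has norm at most $1/(1-\rho)\le1/\theta$, and $\|P_\rho\|\le10\sqrt r\,\tau\le H$.

For (ii), take $\rho=e^{2\theta}$ and put $\Theta=\|T\|_{2,\rho}$. By (8), $\Theta\ge\tau/12>1$. The polynomial $d^\rho T=d^\rho-P_\rho a^\rho$ has degree less than $r+\deg d^\rho$. So $(T_k)_{k\ge r}$ obeys the recurrence defined by $d^\rho$, and is a combination of sequences $k^j(\rho^2/\bar\lambda_i)^k$.

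Consequently $\xi_{-k}:=T_k\rho^{-2k}$, for $k\ge r$, extends to a real two-sided solution of $a^\rho(s)\xi=0$. Then $(1-T)\xi=(P_\rho/d^\rho)\,a^\rho\xi=0$, where all sums converge absolutely. At time zero this reads

$$\xi_0=\sum_{k\ge r}T_k\xi_{-k}=\Theta^2.$$

On the other hand, $\rho^k|\xi_{-k}|\le\Theta$ for $k\ge r$. Hence $\rho^k|\xi_{-k}|$ attains its maximum over $k\ge0$ at some $k_0<r$, and this maximum is at least $\Theta^2$. The sequence $\xi_{t-k_0}/\xi_{-k_0}$ has the required properties. ∎

### C. The Lower Bound

The adversary excites growing copies of the hidden mode and omits each from the readings until it becomes large. The readings are kept far enough apart that one fixed sensor explains all the omissions.

*Proof of Theorem 1(a):* Put

$$\beta=\frac{12}{\theta\tau},\qquad\gamma=\frac{4\beta}\delta,\qquad N=\Big\lfloor\frac\theta{8r\gamma}\Big\rfloor,\qquad A_t=\frac\theta\kappa e^{\theta t}.$$

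If $N=0$, the right side of (4) is below one, and $w_0=1$ suffices. Otherwise $\tau\ge20$ and $\gamma\le1/(8r)$. Take $\xi$ from Lemma 1(ii).

Let $F=(b/a)u$ be the forced response. For $\sigma_0,\dots,\sigma_N\in[-1,1]$ and $t\ge0$, define

$$z_t=F_t+\sum_{j=0}^NA_j\sigma_j\xi_{t-j},\qquad y_t=F_t+\sum_{j=0}^{\min(N,\,t+r-1)}A_j\sigma_j\xi_{t-j},\tag{9}$$

where $u$ is the controller's response to $y$. Since $F_t$ depends only on $y_0,\dots,y_{t-r}$, this is a valid recursion. By induction, $F_t$ depends only on the $\sigma_j$ with $j<t$, and $y_t$ only on those with $j\le t+r-1$. Lemma 1(ii) gives

$$|z_t-y_t|\le\frac{12A_t}\tau\sum_{k\ge r}e^{-\theta k}\le\beta A_t.\tag{10}$$

*The disturbance.* The sum $\sum_jA_j\sigma_j\xi_{t-j}$ solves the homogeneous equation at all integer times. At negative times it is at most $A_0/\theta=1/\kappa$ in modulus. Cutting it off at those times shows that $z$ satisfies (1), with $|w_t|\le1$ and $w_t=0$ for $t\ge n$.

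*Separating the readings.* Let the $\sigma_j$ be independent and uniform. For $0\le t\le N$, let $E_t$ be the event that

$$|y_t|\le\frac{A_t}{8r}\qquad\text{or}\qquad|y_t-y_j|\le\gamma A_t\ \text{ for some }j<t.$$

Condition on all variables except $\sigma_t$. Then $y_t$ is affine in $\sigma_t$ with slope $A_t$. The difference $y_t-y_j$ is affine with slope $A_t$ or $A_t(1-\xi_{j-t})$, and both are at least $\theta A_t$. So the conditional probability of $E_t$ is at most

$$\frac1{8r}+\frac{N\gamma}\theta\le\frac1{4r}.$$

Let $\pi_t$ be the probability that none of $E_0,\dots,E_t$ occurs, with $\pi_t=1$ for $t<0$. The events $E_0,\dots,E_{t-r}$ do not depend on $\sigma_t$, so

$$\pi_t\ge\pi_{t-1}-\frac{\pi_{t-r}}{4r}.$$

It follows by induction that $\pi_t\ge(1-\frac1{2r})\pi_{t-1}$, because the earlier instances of this inequality give $\pi_{t-r}\le2\pi_{t-1}$. Thus $\pi_N>0$. Fix $\sigma$ for which no $E_t$ occurs.

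*The sensor.* Consider the points $(0,0),(z_0,y_0),\dots,(z_N,y_N)$. Take any two, and let $t$ be the later time involved. By (10), their differences satisfy

$$|\Delta z-\Delta y|\le2\beta A_t\le\tfrac\delta2|\Delta y|.$$

Hence $\Delta z$ and $\Delta y$ are nonzero with the same sign, and $|\Delta y-\Delta z|\le\delta|\Delta z|$. Interpolating the points linearly, with slope one outside their range, gives a strictly increasing $\delta$-sensor.

With this sensor and disturbance, the closed loop reproduces (9) through time $N$. Since $\beta\le1/(32r)$,

$$|z_N|\ge\Big(\frac1{8r}-\beta\Big)A_N\ge\frac{\theta e^{\theta N}}{11r\kappa}.$$

Substituting $N\ge\delta\theta^2\tau/(384r)-1$ gives (4). ∎

### D. The Ruler Algorithm for a Known Plant

Take $T$ from Lemma 1(i), and put

$$\varepsilon=\frac1{2+2\delta H},\qquad K=\Big\lceil\frac{(2n+2)\log_2H}\varepsilon\Big\rceil,\qquad L=\Big\lceil\frac{(2n+1)\log H}\theta\Big\rceil,$$

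$$t_*=r+2K+1,\qquad S=H^{t_*}D.$$

The *marks* of the ruler are

$$m_k=\operatorname{sign}(k)\,\frac S\varepsilon\big((1+\varepsilon)^{|k|}-1\big),\qquad|k|\le K.$$

Adjacent marks $m<m'$ differ by $S+\varepsilon\min(|m|,|m'|)$, and $m_K\ge25SH^{2n+1}$. Mark $m_k$ is assigned to time $j_k=r+K+k$. Let $\mu$ be the signal equal to $m_k$ at time $j_k$ and zero elsewhere.

All steps before $t_*$ are called *blind*. From $t_*$ on, a *block* of $2n$ blind steps alternates with $L$ *reading* steps. The controller holds the predicted output at zero during reading steps and makes its corrections in the blocks. The following polynomials confine the corrections to the blocks.

Write $b=s^r\tilde b$. For $k\ge0$, let $\phi_k$ consist of the first $k$ terms of $1/\tilde b$, and write $1-\tilde b\phi_k=s^k\psi_k$. Then $\deg\psi_k<n$. With $p,q$ from (6), put

$$X_k=s^k\psi_kp,\qquad U_k=-\phi_k-s^{k+r}\psi_kq,\qquad\text{so that}\quad aX_k-\tilde bU_k=1.\tag{11}$$

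The coefficients of $X_k$ are supported in $[k,k+2n)$. By (7), both polynomials have norm at most $\kappa^{k+3}$, and both have degree at most $k+3n$. Let $k(j)\ge0$ be the distance from time $j$ to the next start of a block.

---

**Algorithm 1** The Ruler

Maintain $F=(b/a)u$ and the prediction $\hat z=F+T(\tilde z-F)$. At each time $t$:

1. At a blind step, set $\tilde z_t=\hat z_t$.
2. At a reading step, find the largest $k$ with $y_{j_k}\le y_t$, taking $k=-K$ if there is none. Set $\tilde z_t=m_k$ if $\delta=1$, and $\tilde z_t=m_k+y_t-y_{j_k}$ otherwise.
3. Compute the term $v_{t+r}$ of $v=aT(\tilde z-F)-a\mu$.
4. Apply the term $u_t$ of $u=\sum_{j\ge r}v_j\,s^{j-r}U_{k(j)}$.

---

The algorithm is causal because $T$ is divisible by $s^r$.

**Proposition 1 (Known Plant)** *There is $G=G(n,r,\kappa,\tau,\delta)$, with $\log G=O((1+\delta\tau)n^4\log^2\kappa)$, such that the following holds for Algorithm 1 with any $\delta$-sensor. If $|w_j|\le1$ for $j\le t$, then $|z_j|,|u_j|\le G$ for $j\le t$.*

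*Proof:* By construction, $a(\hat z-\mu)=bu+v$. Hence (11) gives

$$\hat z-\mu=\sum_jv_j\,s^jX_{k(j)}.\tag{12}$$

The right side is supported on the blocks. So $\hat z_{j_k}=m_k$, and $\hat z_t=0$ at every reading step.

Put $e=z-\hat z$ and $\nu=\tilde z-z$. Since $z-F=w/a$,

$$e=\frac{1-T}a\,w-T\nu,\qquad v=Tw+aT\nu-a\mu.\tag{13}$$

Let $V_t=\max_{j\le t}e^{-\theta(t-j)}|\nu_j|$, with $V_{-1}=0$. Lemma 1(i) gives

$$|e_t|\le D+HV_{t-1}.\tag{14}$$

*Blind steps.* Here $\nu_t=-e_t$, so

$$V_t+D\le H(V_{t-1}+D).\tag{15}$$

In particular $|e_t|\le V_t\le S$ for $t<t_*$. Thus $|z_{j_k}-m_k|\le S$ for every mark.

*Reading steps.* Suppose that $V_{t-1}\le21SH^{2n}$. Then

$$|z_t|=|e_t|\le22SH^{2n+1}\le m_K-3S.$$

Let $m$ be the largest mark strictly below $z_t-2S$. By (3), its reading is below $y_t$. The spacing of the marks gives

$$m\ge z_t-4S-\varepsilon|z_t|.\tag{16}$$

The mark $m_k$ selected in step 2 is at least $m$. By (3) it is also at most $z_t+2S$. Hence $|m_k-z_t|\le4S+\varepsilon|z_t|$.

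For $\delta<1$ we have in addition

$$|\nu_t|\le|m_k-z_{j_k}|+\delta|z_t-z_{j_k}|\le6S+\delta\varepsilon|z_t|.$$

So for every $\delta$,

$$|\nu_t|\le6S+\frac{|z_t|}{2H}.\tag{17}$$

Together with (14), this gives $|\nu_t|\le7S+V_{t-1}/2$. As $e^{-\theta}\ge0.9$,

$$V_t\le\max(e^{-\theta}V_{t-1},\,20S).\tag{18}$$

*One period.* Suppose $V\le20S$ just before a block. By (15), $V\le21SH^{2n}$ throughout the block. By (18), this bound persists through the reading steps. Since $e^{-\theta L}\le H^{-2n-1}$, at their end $V\le20S$ again. By induction, $V_t\le21SH^{2n}$ and $|e_t|\le m_K$ at all times.

*The peak.* Now (13) gives $|v_{t+r}|\le3\kappa m_K$. Put $Q(k)=(k+3n+1)\kappa^{k+3}$. We have $k(j)\le\bar k:=t_*+2n+L$. So step 4 and (12) bound $|u_t|$ and $|\hat z_t-\mu_t|$ by $3\kappa m_KQ(\bar k)$, and we may take

$$G=m_K\big(2+3\kappa Q(\bar k)\big).$$

The bounds at time $t$ used only the disturbances up to time $t$.

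Finally, put $\ell=n\log\kappa$. Then $\log H=O(\ell)$, $\log D=O(n\ell)$, $K=O((1+\delta\tau)n^2\ell)$ and $L=O(n^3\ell)$. Therefore

$$\log G=O(K\ell+L\log\kappa)=O\big((1+\delta\tau)n^2\ell^2\big).\qquad∎$$

Dividing the readings by $R\ge1$ and multiplying the inputs by $R$ gives the bound $GR$ for disturbances of size $R$. We call this running the algorithm *at scale $R$*.

### E. Learning the Plant from Comparisons

The plant must be identified to accuracy about $1/G$, which is extremely fine. We use bisection and cancel each probing input with the current model. Each test then multiplies the state by a factor that does not depend on the accuracy.

Restarting the clock replaces the earlier samples by an extra disturbance during the first $n$ steps. If the last $n$ inputs and outputs are at most $R'\ge1$ in modulus, the new disturbance is at most $3\kappa R'$. We call a known bound $R\ge1$ on the disturbance after a restart the *level*. Initially the level is one.

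**Lemma 2 (Identification)** *Let the plant belong to $\mathcal P(n,r,\kappa)$ with index at most $\tau$, let $|w_t|\le1$, let (3) hold, and let $0<\eta<1$. Using only comparisons, a controller can find a model $(\hat a,\hat b)$ in the same class with*

$$\|a-\hat a\|+\|b-\hat b\|\le\eta.$$

*The peak during identification and the final level are at most $\exp\big(O(n\ell(\ell+\log(1/\eta)))\big)$, where $\ell=n\log\kappa$.*

*Proof:* Write $b/a=\sum_kh_ks^k$, so that $h_r=1$. For $r<k\le2n$, maintain an interval containing $h_k$. By (7) we may start with $[-\kappa^{2n},\kappa^{2n}]$.

Suppose all the intervals have length at most $\Delta$. Choose any model in the class, with index at most $\tau$, whose coefficients $\hat h_k$ lie in them. The true plant is one such model. The polynomial

$$b\hat a-a\hat b=a\hat a\,(b/a-\hat b/\hat a)$$

has degree at most $2n$, so its norm is at most $2n\kappa^2\Delta$. It also equals $a(b-\hat b)+b(\hat a-a)$, and both differences are divisible by $s$. By (2),

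$$\|a-\hat a\|+\|b-\hat b\|\le2n\kappa^3\Delta.\tag{19}$$

To test $h_k$, restart at level $R$, and let $x$ be the midpoint of its interval. Let $Y$ consist of the first $2n$ terms of $(1-xs^{k-r})/\hat a$. Then $\|Y\|\le\kappa^{4n}$. For $4n$ steps apply

$$u=\Lambda\hat aY,\qquad\Lambda=8\kappa^{2n}R/\Delta.$$

The first $2n$ inputs are the coefficients of $\Lambda(1-xs^{k-r})$. Hence

$$|z_k-z_0-\Lambda(h_k-x)|\le(\kappa^{2n}+1)R.$$

By (3), $y_k>y_0$ implies $h_k\ge x-\Delta/4$, and $y_k\le y_0$ implies $h_k\le x+\Delta/4$. The interval shrinks to length at most $3\Delta/4$.

During the test,

$$z=\Lambda\hat bY+\frac{\Lambda(b\hat a-a\hat b)Y+w}a.$$

The input and the first term vanish from time $3n$ on. By (7), the second term is at most

$$\kappa^{4n}(16n\kappa^{6n+2}+1)R\le\kappa^{17n}R$$

throughout the test. So the next level is at most $\kappa^{20n}R$, and the peak of the test is at most $\kappa^{20n}R(1+1/\Delta)$.

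Fewer than $2n$ tests reduce $\Delta$ by the factor $3/4$. By (19), $O(\ell+\log(1/\eta))$ such rounds suffice. ∎

*Proof of Theorem 1(b):* Apply Lemma 2 with $\eta=1/(2G)$, ending at level $R$. Restart, and run Algorithm 1 for $(\hat a,\hat b)$ at scale $2R$. The signals satisfy

$$\hat az=\hat bu+\hat w,\qquad\hat w=w+(\hat a-a)z-(\hat b-b)u.\tag{20}$$

The last two terms involve only strictly earlier samples. If those samples are at most $2GR$ in modulus, then $|\hat w_t|\le R+2\eta GR=2R$. Proposition 1 then gives $|z_t|,|u_t|\le2GR$. By induction this holds at all times. The bounds on $G$ and $R$ give (5). ∎

### F. Regulation after the Transient

Algorithm 1 keeps its coarse ruler forever. For a Lipschitz sensor, the ruler can be refined while the loop remains bounded.

**Theorem 2 (Regulation)** *Let the plant be as in Theorem 1(b). Let $y_t=f(z_t)$, where $f(0)=0$ and the difference quotients of $f$ are at most $L_0$ and have a positive lower bound on each bounded interval. Suppose $|w_t|\le1$ for all $t$, and $|w_t|\le\omega$ for $t\ge n$. There is a controller, depending only on $(n,r,\kappa,\tau,L_0,\omega)$, that satisfies (5) with $\delta=1$ and*

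$$\limsup_{t\to\infty}\max\big(|u_t|,\,|y_t|/L_0\big)\le\omega\exp(Cn^4\log^2\kappa).$$

In particular, $u_t$ and $y_t$ tend to zero when $\omega=0$. The instances of Theorem 1(a) satisfy these assumptions with $\omega=0$ and $L_0=2$, so the large transient remains unavoidable.

*Proof:* Take $\delta=1$ and put

$$G_\infty=6\kappa H^{2n+1}D\,Q(2n+L).$$

Then $\log G_\infty=O(n^4\log^2\kappa)$. Proceed as for Theorem 1(b), with $\eta=\min\{1/(2G),\,1/(4nG_\infty)\}$. After the last restart, measure all signals and $\omega$ in units of $2R$. We change only step 2 of Algorithm 1.

Let $J=[-L_0G,L_0G]$. Consider the Hilbert space of absolutely continuous functions $g$ on $J$ with $g(0)=0$ and finite norm $\|g'\|_{L^2}$. Let $\mathcal C_t$ consist of those $g$ with $g'\ge1/L_0$, with $|g(y_{j_k})-m_k|\le S$ for all marks, and with

$$|\hat a(s)g(y_i)-\hat b(s)u_i|\le\omega+\eta\sum_{l=1}^n\big(|g(y_{i-l})|+|u_{i-l}|\big)\qquad(n\le i\le t).\tag{21}$$

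For increasing $g$ we have $|g(y)|=\operatorname{sign}(y)g(y)$. So the sets $\mathcal C_t$ are closed, convex and nested. As long as the outputs stay in $[-G,G]$, (20) shows that they contain the inverse of $f|_{[-G,G]}$, extended to $J$ with slope $1/L_0$.

At a reading step, set $\tilde z_t=g_t(y_t)$, where $g_t$ is the minimum-norm element of $\mathcal C_t$. Monotonicity, (16) and its mirror image give $|\nu_t|\le5S+\varepsilon|z_t|$. Thus (17) holds, and the induction proving the peak bound is unchanged.

For $t'>t$, the projection inequality gives

$$\|g_{t'}'-g_t'\|_{L^2}^2\le\|g_{t'}'\|_{L^2}^2-\|g_t'\|_{L^2}^2.$$

The norms are increasing and bounded. So $g_t$ converges in norm, and hence uniformly, to some $g_\infty\in\bigcap_t\mathcal C_t$.

Put $z^\circ=g_\infty(y)$, $w^\circ=\hat az^\circ-\hat bu$ and $W=\limsup|w_t^\circ|$. These signals are bounded. Define $e^\circ,\nu^\circ,V^\circ$ as before, using $z^\circ$ in place of $z$. The identities (13) hold for them, with the model $(\hat a,\hat b)$. Moreover, $\nu_t^\circ\to0$ along the reading steps.

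Fix $W'>W$. For large $t$, (14) and (15) hold with $DW'$ in place of $D$. At reading steps, $V_t^\circ\le\max(e^{-\theta}V_{t-1}^\circ,\,o(1))$. One period therefore maps $V^\circ$ to at most $(V^\circ+DW')/H+o(1)$. Letting $W'$ decrease to $W$, we obtain

$$\limsup V_t^\circ\le2H^{2n}DW,\qquad\limsup\max(|e_t^\circ|,|v_t|)\le3\kappa H^{2n+1}DW.$$

For large $j$ we have $k(j)\le2n+L$. So step 4 and (12) give

$$\limsup\max(|u_t|,|z_t^\circ|)\le G_\infty W.$$

By (21), $W\le\omega+2n\eta G_\infty W$, and hence $W\le2\omega$. Finally, $|y_t|\le L_0|z_t^\circ|$ because $g_\infty'\ge1/L_0$. ∎

## III. Applications

### A. A Doubly Exponential Transient

Consider the plant

$$z_t=2^nz_{t-n}+u_{t-1}+w_t,$$

whose $n$ poles have modulus two. Here $r=1$ and $\tau=2^n$. Solving $ap+bq=c$ coefficient by coefficient shows that $\kappa=2^n+1$ is admissible.

With an exact sensor, the optimal peak is at most $2^n+1$. For any fixed $\delta\in(0,1]$, Theorem 1 shows that the optimal peak $\Gamma$ satisfies

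$$\log_2\log\Gamma=n+O(\log n)\qquad(n\to\infty).$$

This holds both when the plant is known and when only its class is known.

### B. First-Order Plants

Here the leading term can be found exactly. The result also shows that the logarithmic factors in (5) cannot all be removed.

**Theorem 3 (First-Order Plant)** *Let $z_{t+1}=\lambda z_t+u_t+w_{t+1}$ and $z_0=w_0$, with $\lambda$ known and $|w_t|\le1$. The optimal worst-case peak $\Gamma$ over all $1$-sensors satisfies*

$$\log\Gamma=\lambda\log\lambda+O(\lambda\log\log\lambda)\qquad(\lambda\to\infty).$$

*The lower bound needs only strictly increasing sensors and an unknown initial state.*

*Proof: Upper bound.* Put $K=\lceil\lambda\rceil$, $E=\lambda^{K+2}$ and $S=8\lambda E$. Let $m_k=(k-\frac{K+1}2)S$ for $0\le k\le K+1$.

In open loop, steer the undisturbed output through $m_1,\dots,m_K,0$ at times $1,\dots,K+1$. The true outputs differ from these values by at most $E$.

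For $t>K$, let $k$ be the largest index in $\{1,\dots,K\}$ with $y_k\le y_t$, or zero if there is none. Apply $u_t=-\lambda(m_k+S/2)$. If $|z_t|\le m_{K+1}$, then (3) gives

$$|z_t-m_k-S/2|\le S/2+E+1.$$

Hence $|z_{t+1}|\le(\lambda+1)S/2\le m_{K+1}$. The peak is at most $\lambda^{\lambda+O(1)}$.

*Lower bound.* Put $\chi=1/\log\lambda$ and $N=\lfloor(1-\chi)\lambda\rfloor$. Let $w_t=0$ for $t\ge1$. We construct disjoint open intervals $I_t$, starting with $I_0=(-1,1)$, and report the midpoint of $I_t$ as $y_t$. For $1\le t\le N$, let $I_t$ be a longest component of

$$(\lambda I_{t-1}+u_{t-1})\setminus\bigcup_{j<t}\overline{I_j}.\tag{22}$$

Every point of $I_N$ ends a trajectory with $z_t\in I_t$ for all $t\le N$. The outputs of this trajectory are ordered like the readings, so some strictly increasing sensor produces them.

For large $\lambda$, induction gives $|I_t|\ge(1+\chi/2)|I_{t-1}|$. Indeed, the earlier intervals have total length at most $(1+2/\chi)|I_{t-1}|$. So (22) has length at least $(\lambda-1-2/\chi)|I_{t-1}|$, and it has at most $t+1$ components.

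Let $k_t$ count the components with length in $(|I_{t-1}|,|I_t|]$. The other components have total length at most $(t+1)|I_{t-1}|$. For large $\lambda$ this gives

$$k_t|I_t|\ge\tfrac12\chi\lambda\,|I_{t-1}|.$$

All but at most two of the counted components are complete gaps between earlier intervals. At most $2N$ such gaps are ever created. Each is counted at most once, because the length ranges for different $t$ are disjoint.

Thus $\sum_tk_t\le4N$, and $\prod_tk_t\le4^N$ by the arithmetic–geometric mean inequality. It follows that $|I_N|\ge2(\chi\lambda/8)^N$, which gives the lower bound. ∎

## IV. Conclusions

For single-input single-output plants under deterministic control, the transient caused by an unknown monotone sensor is governed by one quantity: slope uncertainty times instability index. The lower bound holds with full knowledge of the plant. Up to polynomial factors in the exponent, it is met by a controller that learns the plant from comparisons.

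The polynomial factors in (4) and (5) do not match, and the constants have not been optimized. We do not claim that the model selection in Lemma 2 is computationally efficient. The controllers establish a limit of performance and are not meant as practical designs. Natural open questions are whether randomization or a quantitative smoothness bound on the sensor reduces the exponent, and what replaces $\tau$ when there are several sensors.
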